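# Valid synthetic minority data is worth a factor √d: a universal ceiling and a generator that attains it

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassanat, Tarawneh and Altarawneh argue that synthetic minority data is either redundant or invalid. We determine how far validity and information can coexist. Call a generator $\delta$-valid if, whatever the feature distribution, all its points are truly minority with probability at least $1-\delta$. For every hypothesis class of VC dimension $d$ and every population, $n$ real rows plus $\delta$-valid synthetic data rule out essentially no more than $n\sqrt{d/\log(1/\delta)}$ real rows would, up to logarithms. For halfspaces this factor is attained throughout $e^{-d}\le\delta\le0.1$, by a generator that reads only the sample and emits one point. The proposed dichotomy therefore has a threshold. On a separable and on an overlapping Gaussian population, no valid generator lifts standard linear learners above chance when the minority count is well below $\sqrt d$. Between $\sqrt d$ and $d$, one valid point takes the support vector machine from chance to the Bayes AUC, while class weights, threshold moves and SMOTE leave it at chance.

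## 1 Introduction

A laboratory measures thousands of markers on a large group of healthy donors and on a few hundred patients with a rare disease. It wants to add synthetic patients before training a classifier. It also wants two assurances: that the new records really would be patients, and that the classifier will learn something from them.

Hassanat et al. [1] turn these assurances into a standard. A generator $G$ must have validity $V(G)=\mathbb E\,\eta(\tilde X)$ near one, where $\eta$ is the true minority posterior. It must also give a gain that class weights and decision thresholds cannot. They argue that the two demands conflict for any method that sees only the sample, and they invite a counterexample. Their invalidity floor concerns generators faithful to the minority law. What an arbitrary generator can achieve is left open.

At one extreme the conflict is exact. A generator that never errs, on any population, can only emit points on which all hypotheses fitting the sample agree. This is the classical limit of reliable classification [3, 4], and such points rule out nothing. The question is how much a small risk $\delta$ of invalidity buys. Up to logarithms, the answer is
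$$
\frac{\text{real rows replaced}}{\text{real rows used}}\ \approx\ \sqrt{\frac{d}{\log(1/\delta)}} .
\tag{1}
$$

Our contributions: **(i)** the upper bound in (1), for every generator, VC class and population (Theorem 1); **(ii)** a test that certifies, from about $\sqrt{d\log(1/\delta)}$ rows, that a point is close to the convex hull of an unknown distribution's support (Lemma T); **(iii)** a generator built on that test that attains (1) (Theorem 2); **(iv)** a threshold at $\sqrt d$ minority rows for passing the standard of [1], under both separation and overlap (Theorem 3).

## 2 Validity caps information

**Validity as a guarantee.** On one fixed population, a generator that has the answer hard-coded is both valid and useful. We therefore ask for validity on all populations of a model. The posterior is, for example, an unknown halfspace or logistic function, and the feature law is arbitrary. The generator may abstain.

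We bound the chance that *any* emitted point is invalid, because an average can be diluted by padding the output with safe points. For a generator that emits one point, this chance is the invalidity $1-V(G)$ of [1].

**Information as refutation.** A dataset *refutes* a set $F$ of hypotheses if no member of $F$ fits it. If $F$ consists of the hypotheses with error above $\varepsilon$, refuting $F$ means that every learner in the class that fits the data has error at most $\varepsilon$.

**The ceiling.** Let $S_n$ denote $n$ real rows and $\nu$ the VC dimension. Theorem 1 states that, for all $F$ and $N\ge2n$,
$$
\mathbb P\big(S_n\cup G(S_n)\text{ refutes }F\big)\le
\mathbb P(S_N\text{ refutes }F)+\frac1N+
\frac{\log2+32\,\nu\,(n/N)^2\log N}{\log(1/\delta)} .
\tag{2}
$$
The generator may use unlimited computation and any prior knowledge, and it may emit any number of points.

**Why it holds.** Suppose a wrong hypothesis $h$ survives $N$ real rows. Conditioning on which hypothesis survives costs about $\nu\log N$ nats. After some further rows are revealed, a block of $n$ rows retains only an $(n/N)^2$ share of that cost as dependence (Lemma P). The block then resembles an independent sample from a population in which $h$ is true. A valid generator must respect that population, so it rarely contradicts $h$.

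**The earlier bound.** The general tool previously available for such comparisons is the birthday argument of Goldreich and Ron [5], also used in testable learning [6]. It gives $N\approx n^2$, which allows an advantage that grows linearly with the sample. Stronger worst-case lower bounds are known for testing particular classes [7, 8]. Inequality (2) holds population by population and replaces the factor $n$ by about $\sqrt\nu$. Its proof applies to every distribution-free test of $F$.

## 3 One point attains the ceiling

**Propose, then certify.** Our generator guesses where the minority lies and tests the guess on real minority rows. As in testable learning [13], a bad guess leads to abstention and does not threaten validity.

The test averages the inner products $\langle X_i-z,X_j-z\rangle$ and their squares. The first average is a familiar statistic for high-dimensional means [14]. With the second, and Lemma P, it becomes a certificate for arbitrary bounded distributions. It can place $z$ near the convex hull of the minority *population* while $z$ is still far from the hull of the minority *sample*. Reflecting a majority point through the certified location then gives a minority point for the true halfspace.

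**The frontier.** Take Gaussian features split by a hyperplane through their centre, and thin one class. Suppose the majority is plentiful. Theorem 2 counts the minority rows needed before every fitting halfspace has balanced error $O(\varepsilon)$.

| Training data | Minority rows, up to logarithms |
|---|---|
| Real rows, with or without interpolation | at least $d/\varepsilon$ |
| Real rows and any $\delta$-valid generator | at least $\sqrt{d\log(1/\delta)}/\varepsilon$ |
| Real rows and our single point | at most $\sqrt{d\log(1/\delta)}/\varepsilon$ |

## 4 Both horns break at √d

**The learners.** The SVM returns a direction that joins the two class hulls [15]. So does ridge-penalized logistic regression, for all class weights and penalties. SMOTE [2] leaves these hulls unchanged. With far fewer than $d$ minority rows, noise dominates every such direction, as high-dimensional geometry suggests [16]. The AUC is then at chance, and no threshold can improve it.

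**The threshold.** Let the minority count be $d^\alpha$ and the majority count $d^2$. Theorem 3 shows that for $\alpha<1/2$ no valid generator changes this outcome. For $1/2<\alpha<1$, one synthetic point with validity tending to one gives the SVM the Bayes AUC.

**Overlap does not move it.** The same threshold holds on a population whose invalidity floor $\mathbb E_{f_1}[1-\eta]$ tends to one. There the useful point lies deep in minority territory. It helps because it lacks the noise coordinates by which the learner had been recognizing the real minority rows. Leaving the overlap region therefore need not forfeit information gain, contrary to Principle D of [1].

## 5 Scope and limitations

**What is universal.** The ceiling holds for all VC classes and populations. Our generators are valid for all feature laws under a halfspace or logistic posterior. Their gains are proved on two Gaussian families with unknown centre and direction. The bounds on the minority count differ by a factor $\log^{3/2}(nd)$.

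**What a gain means.** As in [1], gain is measured for a given learner. A different learner could perform the generator's computation itself, so data-processing bounds on synthetic samples [19] are not contradicted. Likewise, (2) limits what the data refute and does not limit a learner that guesses well.

**What is not claimed.** We prove population validity. The nearest-neighbour estimator of [1] may need a very large reference set to register it in high dimension. Constants are not optimized, we make no claim of computational efficiency, and we report no experiments.

## 6 Discussion

Ranking gains from augmentation are known under misspecification [18], and extrapolation has been proposed as a remedy for the low rank of SMOTE's output [20]. The results here give the size of the gain that survives a validity guarantee.

They also separate validity from faithfulness. A Gaussian sample with unknown mean can be enlarged only by a factor $1+O(1/\sqrt d)$ if the result must resemble an independent sample [17]. If the added points need only be correctly labelled, they can be worth a factor $\sqrt d$. The dichotomy of [1] holds, up to logarithms, when the dimension is bounded or the permitted invalidity is exponentially small. Otherwise (1) measures how far it can fail.

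## Methods

*Formal statements and proofs are in the Supplementary Information.* Put $L=\log(1/\delta)$. For the two generators assume $1\le L\le d$, and set $R=100\sqrt d$ and $k=\lceil10^4R\sqrt L\rceil$. A generator abstains if a check fails or a required row is missing.

**The hull test.** Given $V_1,\dots,V_k$, let $U_1$ and $U_2$ be the averages of $\langle V_i,V_j\rangle$ and $\langle V_i,V_j\rangle^2$ over $i<j$. The test passes if $U_1\le1/2$ and $U_2\le2R^2$.

**The generator $G_{\rm edge}$**, with accuracy parameter $\varepsilon$.

1. Let $K$ be the convex hull of the majority rows and $m_0$ their mean. Choose a unit vector $a$ minimizing $s(a)=\max_{x\in K}\langle a,x-m_0\rangle$, and put $z=m_0+s(a)a$. Write points as $z+ta+v$ with $v\perp a$.
2. Check that $K$ contains the cylinder $\{-3\varepsilon\le t\le-\varepsilon,\ \|v\|\le2\}$.
3. Let $B=\{\varepsilon\le t\le2\varepsilon,\ \|v\|\le R\}$. Run the hull test on the $v$-components of the first $k$ minority rows in $B$.
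4. Emit $\tilde x=z+5\varepsilon a$.

**The generator $G_{\rm over}$.**

1. From the first half of the sample compute the class means $m_0,m_1$ and a leading unit eigenvector $a$ of the majority covariance. Put $z=m_0+\langle a,m_1-m_0\rangle a$ and $B=\{x:\|x-z\|\le\min(R/2,\|x-m_0\|)\}$.
2. In the second half require $k$ rows of each class. Let $\hat f_0,\hat f_1$ be the empirical class laws of that half. Check that $\hat f_1(B)\ge0.97$, that $\hat f_0(B)\le0.03$, and that $\hat f_0\{\langle e,x-m_0\rangle\ge1\}\ge0.14$ for all unit $e$.
3. Run the hull test on $2(X-z)$ for the first $k$ minority rows of the second half that lie in $B$.
4. Emit $\tilde x=z+r(z-m_0)$, where $r=2(\log n+2L)$.

---

# Supplementary Information

## A Formal framework

**Setup.** The feature space $\mathcal X$ is standard Borel. A *model* is a set of measurable posteriors $\eta:\mathcal X\to[0,1]$. A population in the model pairs one such $\eta$ with an arbitrary feature law. Its priors are $\pi_0,\pi_1$ and its class laws are $f_0,f_1$. The sample $S_n$ consists of $n$ independent rows, and $n_y=n\pi_y$.

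A generator is a randomized map from $S_n$ to a finite, possibly empty, list of points $\tilde X_j$, all labelled 1. Constants $c,C>0$ are absolute. We make the usual assumption that events concerning the existence of a fitting hypothesis are measurable.

**Definition 1 (validity).** $G$ is *$\delta$-valid* for a model if $\mathbb E[1-\prod_j\eta(\tilde X_j)]\le\delta$ on every population in it.

Let $\mathcal H_d$ be the halfspaces $\mathbf 1[\langle w,x\rangle>b]$ on $\mathbb R^d$, of VC dimension $d+1$. Let $\mathcal L_d$ be the posteriors with affine log-odds.

Validity for $\mathcal L_d$ implies validity for $\mathcal H_d$. Indeed, the posteriors with log-odds $j^2(\langle w,x\rangle-b)-j$ converge pointwise to the halfspace as $j\to\infty$. The sample laws then converge in total variation, and dominated convergence applies.

**Definition 2 (hull learner).** A *hull learner* ranks by $\langle\hat w,x\rangle$, where $\hat w$ is a nonnegative multiple of $p_1-p_0$ and $p_y$ lies in the convex hull of the training points labelled $y$.

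The hard-margin SVM is one [15]. So is any minimizer over $(w,b)$ of
$$\sum_ic_i\,\psi\big(\sigma_i(\langle w,x_i\rangle-b)\big)+\lambda\|w\|^2,\qquad\sigma_i=2y_i-1,$$
with $\psi$ convex and nonincreasing, $c_i\ge0$ and $\lambda>0$. Stationarity gives $w=\sum\beta_i\sigma_ix_i$ with $\beta_i\ge0$ and $\sum\beta_i\sigma_i=0$.

**Two populations.** Fix a centre $\theta$ and a unit vector $u$.

- In the *edge population*, $f_1$ and $f_0$ are $N(\theta,I)$ conditioned on $\langle u,x-\theta\rangle>0$ and on its complement.
- In the *overlap population*, $f_y=N(\theta+8yu,\ I+3uu^\top)$.

In proofs we take $\theta=0$ and write $x_u=\langle u,x\rangle$ and $x'=x-x_uu$. A unit direction $w$ has AUC
$$
\frac12+\frac2\pi\arcsin\frac{w_u}{\sqrt2}\quad\text{(edge)},\qquad
\Phi\Big(\frac{8w_u}{\sqrt{2+6w_u^2}}\Big)\quad\text{(overlap)}.
\tag{S1}
$$
The first expression follows from the trivariate normal orthant formula. Both increase continuously in $w_u$, equal $1/2$ at $w_u=0$, and equal the Bayes AUC at $w_u=1$. *Balanced error* is the mean of the two class error rates.

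## B Conditioning and the ceiling

Revealing some coordinates to decouple the others is an idea from [9, 10], used for finite de Finetti theorems in [11]. A rate $(n/N)^2$ with a constant proportional to the alphabet size follows from Stam [12]. We need that rate with an entropy in place of the alphabet size.

**Lemma P (pinning).** *Let $(Z_1,\dots,Z_N)$ be exchangeable, with relative entropy at most $I$ from a product law $P^N$, and let $n<N$. Given $Z_1,\dots,Z_j$, let $A_j$ be the conditional law of the next $n$ coordinates and $Q_j$ that of the next one. For some $0\le j\le N-n$,*
$$\mathbb E\,\mathrm{KL}(A_j\|Q_j^n)\le\frac{2n^2I}{(N-n)^2}.$$

*Proof.* Put $b_j=\mathbb E\,\mathrm{KL}(Q_j\|P)\ge0$. The chain rule gives $\sum_{j<N}b_j\le I$. Exchangeability and convexity give $b_j\le b_{j+1}$. Hence $b_j\le I/(N-j)$.

Every marginal of $A_j$ is $Q_j$, so
$$\mathbb E\,\mathrm{KL}(A_j\|Q_j^n)=\mathbb E\,\mathrm{KL}(A_j\|P^n)-nb_j=\sum_{i=0}^{n-1}(b_{j+i}-b_j).$$
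Let $J=\lceil(N-n)/2\rceil$. For $i<n$, telescoping gives
$$\sum_{j=0}^{J-1}(b_{j+i}-b_j)=\sum_{l=0}^{i-1}(b_{J+l}-b_l)\le\frac{2iI}{N-n}.$$
Sum over $i$ and divide by $J$. The average over $j<J$ obeys the stated bound, so some $j$ does. ∎

**Theorem 1 (the ceiling).** *Let $\mathcal H$ be a class of binary functions of VC dimension $\nu\ge1$. Let $G$ be $\delta$-valid for $\mathcal H$ at sample size $n$, with $0<\delta<1$. Then (2) holds for every $F\subseteq\mathcal H$, every $N\ge2n$ and every law $P$ on $\mathcal X\times\{0,1\}$, whether or not $P$ belongs to the model.*

*Proof.* Let $\phi(s)$ be the probability, over the randomness of $G$, that $s\cup G(s)$ refutes $F$. If a law $Q$ is labelled by some $h\in F$, refutation requires a synthetic point with $h=0$. Thus $\mathbb E_{Q^n}\phi\le\delta=e^{-L}$.

Since $e^{L\phi}\le1+e^L\phi$, the entropy inequality gives, for every law $A$ of $n$ rows,
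$$
L\,\mathbb E_A\phi\le\mathrm{KL}(A\|Q^n)+\log\mathbb E_{Q^n}e^{L\phi}\le\mathrm{KL}(A\|Q^n)+\log2 .
\tag{S2}
$$

*Finite support.* Suppose first that $P$ has at most $N^3$ atoms. List one member of $F$ for each labelling that $F$ induces on their features. By Sauer's lemma the list has at most $(N^3+1)^\nu$ members. Let $W$ be the first one that fits $S_N$, with $W=\bot$ if none does. Its entropy satisfies
$$H(W)\le\nu\log(N^3+2)\le4\nu\log N.$$

Given $W=h\ne\bot$, the rows are exchangeable and labelled by $h$. Their relative entropy from $P^N$ is $I_h=-\log\mathbb P(W=h)$. Apply Lemma P. Almost surely $Q_j$ is labelled by $h$, so (S2) applies to $A_j$ and $Q_j$. Averaging, and using exchangeability and $N\ge2n$, we get
$$\mathbb E[\phi(Z_1,\dots,Z_n)\mid W=h]\le\frac{\log2+8(n/N)^2I_h}{L}.$$
Now average over $W$, with $\phi\le1$ on $\{W=\bot\}$ and $\sum_h\mathbb P(W=h)I_h\le H(W)$. This proves (2) without the term $1/N$.

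*General $P$.* Apply the finite case to the empirical law of $N^3$ independent rows from $P$, and take expectations. Up to $N$ draws from this empirical law repeat an index with probability at most $1/(2N)$. Without a repeat, they are independent draws from $P$. Each of the two probabilities in (2) therefore changes by at most $1/(2N)$. ∎

## C The hull test

**Lemma T.** *Let $R,L\ge1$ and $k\ge10^4R\sqrt L$. Let $V_1,\dots,V_k$ be i.i.d. with $\|V_i\|\le R$.*

*(a) If the test passes with probability at least $e^{-L}$, then $\|\mathbb E[V_1\mid\text{pass}]\|\le1$.*

*(b) If $\|\mathbb EV_1\|\le1/2$ and $M=\mathbb EV_1V_1^\top$ satisfies $\|M\|_F\le R$, the test passes with probability at least $1-0.01/\sqrt L$.*

*Proof.* (a) Conditioned on passing, the sample is exchangeable and has relative entropy at most $L$ from its original law. Apply Lemma P with blocks of size two. Let $p$ be the conditioned law of $(V_1,V_2)$, and let $q=\mathbb E[Q_j\otimes Q_j]$. We use the same letters for their densities. Joint convexity gives
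$$\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(p\|q)\le\kappa:=32L/k^2 .$$

For $g(v,v')=\langle v,v'\rangle$ we have $|g|\le R^2$. By symmetry, the pass conditions give $\mathbb E_pg\le1/2$ and $\mathbb E_pg^2\le2R^2$. Cauchy–Schwarz yields
$$
\mathbb E_qg-\mathbb E_pg=2\int g\sqrt p\,(\sqrt q-\sqrt p)+\int g\,(\sqrt q-\sqrt p)^2\le2\sqrt{2R^2\kappa}+R^2\kappa\le\tfrac12 .
$$
By Jensen's inequality,
$$\|\mathbb E[V_1\mid\text{pass}]\|^2\le\mathbb E\Big\|\int v\,dQ_j\Big\|^2=\mathbb E_qg\le1.$$

(b) A U-statistic with symmetric kernel $\varphi$ has variance at most
$$\frac4k\,\mathbb E\big(\mathbb E[\varphi\mid V_1]\big)^2+\frac4{k^2}\,\mathbb E\varphi^2 .$$
Here $\mathbb Eg^2=\|M\|_F^2\le R^2$ and $\|M\|_{\rm op}\le R$.

For $\varphi=g$ the two expectations are at most $R/4$ and $R^2$. For $\varphi=g^2$ they are at most $R^5$ and $R^6$, because $V_1^\top MV_1\le R^3$ and $g^2\le R^4$. Thus $\operatorname{Var}U_1\le5R/k$ and $\operatorname{Var}U_2\le8R^5/k$.

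Since $\mathbb EU_1\le1/4$ and $\mathbb EU_2\le R^2$, Chebyshev's inequality bounds the failure probability by $88R/k$. ∎

## D The validity–information frontier

**Lemma S (a spurious direction).** *Draw $N$ rows from either population. Let $J$ be a set of rows chosen using only their labels and $u$-coordinates, and put $\Lambda=10\sqrt{\log(Nd)}$. With probability tending to one as $d\to\infty$, uniformly in $N$ and $J$, all rows have $|x_u|\le\Lambda$, and some unit $v\perp u$ satisfies*
$$\langle v,x\rangle\ge\tfrac12\sqrt{d/|J|}-\Lambda\ \text{ on }J,\qquad|\langle v,x\rangle|\le\Lambda\ \text{ off }J .$$

*Proof.* The components $x'$ are standard Gaussian in $u^\perp$ and independent of $J$. If $J$ is empty, any fixed $v$ works by a union bound. Otherwise let $g$ be their mean over $J$, and put $v=g/\|g\|$.

Then $|J|\,\|g\|^2\sim\chi^2_{d-1}$ exceeds $d/4$ with probability tending to one. The vectors $x'-g$ on $J$ and $x'$ off $J$ are independent of $g$. Their projections on $v$ are therefore centred Gaussians of variance at most one. A union bound controls these projections and the $u$-coordinates. ∎

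**Theorem 2 (the frontier).** *$G_{\rm edge}$ is $\delta$-valid for $\mathcal H_d$ at every sample size. Let $d\ge C$, $0<\varepsilon\le1/100$, $\log10\le L\le d$ and $\ell=\log(nd)$. The following hold on the edge population.*

*(a) Suppose $n_1\ge C\sqrt{dL}/\varepsilon$ and $n_0\ge Cd\log(1/\varepsilon)/\varepsilon$. With probability at least $1-0.1/\sqrt L$, $G_{\rm edge}$ emits a true minority point, and every halfspace fitting the augmented sample has balanced error at most $3\varepsilon$ and AUC at least $1-\varepsilon^2$.*

*(b) Suppose $n_1\le cd/(\varepsilon\ell)$. With probability at least $0.9$, a halfspace of balanced error above $3\varepsilon$ fits $S_n$, and hence all within-class interpolations of $S_n$.*

*(c) Suppose $n_1\le c\sqrt{dL}/(\varepsilon\ell^{3/2})$. For every generator that is $\delta$-valid for $\mathcal H_d$, such a halfspace fits the augmented sample with probability at least $1/2$.*

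*Proof of validity.* Fix any population labelled by $\mathbf 1[\langle w,x\rangle>b]$. Condition on the labels, on the majority rows, and on which minority rows fall in $B$. This fixes $\tilde x$, and the tested rows are i.i.d. from $f_1(\cdot\mid B)$.

We may assume that the cylinder check succeeds and that the test passes with probability at least $\delta$. Otherwise emission has probability at most $\delta$.

Let $x^*$ be the mean of a tested row conditioned on passing. Then $\langle w,x^*\rangle>b$. By Lemma T(a), $x^*=z+ta+v$ with $t\in[\varepsilon,2\varepsilon]$ and $\|v\|\le1$. The point $y=2x^*-\tilde x$ thus lies in the checked cylinder, so $y\in K$ and $\langle w,y\rangle\le b$. Therefore
$$\langle w,\tilde x\rangle=2\langle w,x^*\rangle-\langle w,y\rangle>b.$$

*Proof of (a).* Put $\gamma=\varepsilon/10$ and $Z=\{x:-10\le x_u\le-\gamma,\ \|x'\|\le10\}$.

*Step 1: the majority hull.* Consider a closed halfspace with inward normal $w$ that contains a point of $Z$. It contains the intersection of $\{\langle w',x'\rangle\ge10\|w'\|\}$ with either $\{x_u\ge-\gamma\}$ or $\{x_u\le-10\}$. Its $f_0$-mass is therefore at least $c\gamma$.

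The net theorem [21] states that $C\tau^{-1}(\nu\log(1/\tau)+\log(1/\beta))$ independent points meet every set of mass at least $\tau$ in a class of VC dimension $\nu$, with probability at least $1-\beta$. Combine it with binomial and Gaussian concentration. Outside an event of probability $Ce^{-d}$,
$$Z\subseteq K\subseteq\{x_u\le0\},\qquad\|m_0+\sqrt{2/\pi}\,u\|\le0.01 .$$

*Step 2: the proposal.* Let $q=-(m_0)_u\in[0.78,0.81]$, so that $s(u)\le q$. Because $Z\subseteq K$, a unit vector with $a_u<0$ has $s(a)\ge9$. One with $a_u\ge0$ has
$$s(a)\ge a_u(q-\gamma)+9\|a'\|\ge q-\gamma+8\|a'\| .$$
The minimizer thus has $a_u\ge0$, $\|a'\|\le\gamma/8$ and $q-\gamma\le s(a)\le q$. It follows that $-2\gamma\le z_u\le0$ and $\|z'\|\le0.02$.

For $v\perp a$ we have $v_u=\|a'\|\langle v,e\rangle$, where $e\perp a$ is a fixed unit vector. Hence, for $x=z+ta+v$ with $|t|\le5\varepsilon$ and $|\langle v,e\rangle|\le8$,
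$$|x_u-t|\le\varepsilon/2,\qquad\|x'\|\le\|v\|+0.03 .\tag{S3}$$
So the checked cylinder lies in $Z$. Also $0<\tilde x_u\le5\varepsilon$ and $\|\tilde x'\|\le0.03$.

*Step 3: the test.* Under $N(0,I)$ the coordinates $t$ and $v$ are independent. The vector $v$ has identity covariance on $a^\perp$ and a mean of norm at most $0.03$. The event $t\in[\varepsilon,2\varepsilon]$ has probability at least $\varepsilon/3$.

Given that event, $\{x_u>0,\ \|v\|\le R\}$ has probability at least $1-2\cdot10^{-4}$, by (S3), a Gaussian tail bound and Markov's inequality. Conditioning on both events produces $f_1(\cdot\mid B)$. Consequently $f_1(B)\ge\varepsilon/2$. Under this law $v$ has second-moment matrix at most $2I$ and, by Cauchy–Schwarz, a mean of norm at most $0.05$.

At least $k$ minority rows fall in $B$, except with probability $Ce^{-k}$. Lemma T(b) now applies. Since $L\le d$ and $d$ is large, the failure probabilities sum to at most $0.1/\sqrt L$.

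*Step 4: the surviving halfspaces.* A fitting halfspace with unit normal $w$ satisfies
$$\max_{x\in Z}\langle w,x\rangle\le b<\langle w,\tilde x\rangle .$$
If $w_u\le0$, the left side is at least $10$, which is impossible. So $w_u>0$ and
$$10\|w'\|-\gamma\le b<5\varepsilon+0.03\|w'\| .$$
This gives $\|w'\|\le\varepsilon$ and $|b|\le6\varepsilon$.

The balanced error is the standard Gaussian measure of the disagreement with $\{x_u>0\}$. It is at most $\arcsin(\varepsilon)/\pi+6\varepsilon/\sqrt{2\pi}\le3\varepsilon$. The AUC bound follows from (S1) and $w_u\ge1-\varepsilon^2$.

*Proof of (b).* Put $b=20\varepsilon$, and let $J$ be the minority rows with $x_u\le2b$. Then $\mathbb E|J|\le2bn_1\le40cd/\ell$. For small $c$, Markov's inequality gives $\frac12\sqrt{d/|J|}>2\Lambda$ with probability at least $0.95$.

With $v$ from Lemma S, the halfspace
$$x_u+(b/\Lambda)\langle v,x\rangle>b$$
contains the rows in $J$ and all other minority rows, and it contains no majority row. It misses every minority point with $x_u\le b$ and $\langle v,x\rangle\le0$. Its balanced error is thus at least $(2\Phi(b)-1)/4>3\varepsilon$.

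*Proof of (c).* Let $F$ be the halfspaces of balanced error above $3\varepsilon$, and take $N=\lceil100n\sqrt{d\ell/L}\rceil$. Then $N\ge2n$, $\log N\le3\ell$ and $N\pi_1\le200cd/(\varepsilon\ell)$.

Choose the constant in (c) small enough for (b) to apply at sample size $N$. Then $S_N$ refutes $F$ with probability at most $0.1$. The other terms in (2) total at most $0.01+0.31+0.02$. The augmented sample therefore refutes $F$ with probability below $1/2$. ∎

## E The ranking threshold

**Theorem 3 (both horns).** *$G_{\rm over}$ is $\delta$-valid for $\mathcal L_d$ at every sample size. Let $d\to\infty$ with $n_0\asymp d^2$ and $n_1\asymp d^\alpha$, for fixed $\alpha\in(0,1)$. The following hold on both populations.*

*(a) The largest AUC of any hull learner on $S_n$, with or without within-class interpolation, is at most $1/2+o_P(1)$.*

*(b) If $\alpha<1/2$, the same holds after augmentation by any generator that is $o(1)$-valid for $\mathcal H_d$ or for $\mathcal L_d$.*

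*(c) If $\alpha>1/2$, take $\delta=1/d$. Use $G_{\rm edge}$ with $\varepsilon=1/\log d$ on the edge population, and $G_{\rm over}$ on the overlap population. With probability tending to one a point $\tilde x$ is emitted. Moreover $\eta(\tilde x)\to1$, and the AUC of the augmented hard-margin SVM tends to the Bayes AUC, both in probability.*

On the overlap population the law of the likelihood ratio is fixed while $\pi_1\to0$. The floor $\mathbb E_{f_1}[1-\eta]$ therefore tends to one.

*Proof of validity.* Fix any logistic population. The function $\lambda=\operatorname{logit}\eta+\log(\pi_0/\pi_1)$ is affine, and $df_1=e^\lambda df_0$. Write its gradient as $w=\|w\|e$ with $e$ a unit vector.

Condition on the first half of the sample, and put $T=\{\langle e,x-m_0\rangle\ge1\}$. We may assume all of the following:

- $\pi_1\ge\delta/n$;
- $f_1(B)\ge0.96$, $f_0(B)\le0.04$ and $f_0(T)\ge0.13$;
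- the hull test passes with probability at least $\delta$ under $f_1(\cdot\mid B)$.

If any of these fails, emission has probability at most $\delta$. For the first, emission needs a minority row in the second half. For the second, use Hoeffding's inequality and $k\ge10^6L$. For the third it is immediate.

On $T$ we have $\lambda\ge\lambda(m_0)+\|w\|$. Hence
$$0.04\ge f_1(T\setminus B)\ge0.09\,e^{\lambda(m_0)+\|w\|},$$
and so $\lambda(m_0)\le-\|w\|-0.8$.

Let $x^*$ be the mean of a tested row conditioned on passing. Lemma T(a) gives $\|x^*-z\|\le1/2$. The entropy inequality, applied to $-\sum_{i\le k}\lambda(X_i)$, gives
$$-\lambda(x^*)\le\frac Lk+\log\mathbb E_{f_1}[e^{-\lambda}\mid B]=\frac Lk+\log\frac{f_0(B)}{f_1(B)}\le0 .$$
Thus $\lambda(z)\ge-\|w\|/2$. Since $r\ge1$,
$$\lambda(\tilde x)=(1+r)\lambda(z)-r\lambda(m_0)\ge0.8r .$$
Finally $1-\eta(\tilde x)\le(n/\delta)e^{-0.8r}\le\delta$.

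*Proof of (a) and (b).* Let $F$ be the halfspaces
$$\langle v,x\rangle-x_u\log d>b,\qquad v\perp u,\ \|v\|=1,\ b\in\mathbb R .$$
If one of them fits a training set, it separates the two class hulls. Every hull learner then has $\hat w_u\log d\le\langle v,\hat w\rangle\le\|\hat w\|$. By (S1), its AUC is at most $1/2+o(1)$. (A zero direction has AUC $1/2$.)

Suppose $N\le d^3$ and $N\pi_1\le d^{1-\beta}$ for a fixed $\beta>0$. Apply Lemma S with $J$ the minority rows. With probability tending to one, $|J|\le d^{1-\beta/2}$. The score $\langle v,x\rangle-x_u\log d$ is then at least $\frac12d^{\beta/4}-O(\log^{3/2}d)$ on the minority, and at most $O(\log^{3/2}d)$ on the majority. So $S_N$ refutes $F$ with probability $o(1)$.

Taking $N=n$ proves (a). When $\alpha<1/2$ we may take $N=\lceil n\sqrt d\log d\rceil$. Every term on the right of (2) then tends to zero, which proves (b).

*Proof of (c).* For the edge population this is Theorem 2(a). Consider the overlap population.

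*The checks pass.* A Gaussian sample covariance from $m\ge d$ rows has relative operator-norm error $O_P(\sqrt{d/m})$ [22]. The leading eigenvalue is separated by a fixed gap, so $a=\pm u+o_P(1)$. Also $m_0=o_P(1)$. Given the labels, the minority rows are independent of $a$, so $z=8u+o_P(1)$.

Under both class laws, $B$ therefore differs from $\{x_u\ge4\}$ by mass $o_P(1)$. Thus $f_1(B)\to\Phi(2)>0.977$ and $f_0(B)\to1-\Phi(2)<0.023$. Each halfspace in step 2 has $f_0$-mass at least $1-\Phi(1)-o_P(1)>0.15$. The VC uniform law of large numbers applies because $n_0/d\to\infty$. Since also $k=o(n_1)$, step 2 succeeds with probability tending to one.

Under $f_1(\cdot\mid B)$, the norm of the mean of $2(X-z)$ tends to $4\Phi'(2)/\Phi(2)<0.23$. Its second-moment matrix is at most $17I$ with probability tending to one. Lemma T(b) applies, and $L\to\infty$. So a point is emitted with probability tending to one, and $\delta$-validity gives $\eta(\tilde x)\to1$.

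*The SVM finds $u$.* We have $\tilde x=\tau(u+o_P(1))$, where $\tau=8(1+r)\asymp\log d$. The SVM maximizes, over unit $w$, the gap between the smallest minority score and the largest majority score.

Apply Lemma S with $J$ the real minority rows, and put $D=\frac12\sqrt{d/|J|}$. Then $\Lambda=o(\tau)$ and $\tau/D\to0$. The vector $u+(\tau/D)v$ has norm $1+o_P(1)$. It scores the real minority rows at least $\tau-2\Lambda$, the majority rows at most $2\Lambda$, and $\tilde x$ at least $\tau(1-o_P(1))$. The optimal gap is therefore at least $\tau(1-o_P(1))$.

Since $m_0$ lies in the majority hull, the gap of any unit $w$ is at most $\langle w,\tilde x-m_0\rangle\le\tau(w_u+o_P(1))$, uniformly in $w$. The unit SVM direction thus has $\hat w_u\to1$, and (S1) completes the proof. ∎
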